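# The Complexity of Joint Server and Generator Provisioning: One Idle Power versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A data center with on-site generators must decide in every time slot how many servers and how many generators to run. Tu, Lu, Chen and Sitaraman showed that making these decisions separately can be far from optimal. They computed the joint optimum in time $O(M^2N^2T\log(MNT))$ for $M$ servers, $N$ generators and $T$ slots. This is exponential in the input length, although each decision alone can be optimized in polynomial time. We ask when the joint problem is polynomial, and find that it matters whether the power drawn by an idle server, cooling included, changes over time.

Suppose that consumption is linear with a constant idle power $c$, that a generator has capacity $L\ge c$, and that unit energy prices are integers in $[0,B]$. We give an exact algorithm whose running time is polynomial in the input length, in $B$, and in the largest partial quotient of the fractional part of $L/c$. For polynomially bounded prices, this is polynomial time for every integer ratio $L/c$ and for almost all other ratios. In contrast, the problem is weakly NP-hard when a generator feeds exactly $Q$ idle servers by day and $Q+1$ by night, with $Q$ part of the input, even under a flat grid price. For arbitrary nondecreasing consumption, we reduce the problem to one minimum cut with $O(T(M+N))$ arcs.

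## 1. Introduction

A hybrid data center draws power from the grid and from its own generators. Its operator faces two scheduling problems. Capacity provisioning (**CP**) turns servers on and off as the workload changes. Energy provisioning (**EP**) turns generators on and off as the demand and the grid price change. The two interact, because a running generator makes it cheaper to leave a server idle, and idle servers make it more attractive to run a generator.

Tu, Lu, Chen and Sitaraman [1] combined them into the data center cost minimization problem (**DCM**). They proved that solving CP and then EP loses a worst-case factor equal to the maximum grid price divided by the best on-site price. This measures what joint optimization gains. We ask what it costs in computation. To our knowledge, neither a hardness result nor a polynomial algorithm has been given for DCM.

**Polynomial vs. Pseudo-polynomial Algorithms.** Machines of each kind are identical, so an instance describes them by counts written in binary. CP and EP are one-dimensional convex problems with switching costs. The algorithm of Albers and Quedenfeld [2] solves them with $O(T\log M)$ and $O(T\log N)$ operations. The joint algorithm of [1] visits every pair of counts, so it is only pseudo-polynomial.

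The difficulty is arithmetic. Demand changes in steps of one server and supply changes in steps of one generator, so a good schedule makes the two nearly match. Cooling overhead depends on the weather, which means that the size of the first step may change from slot to slot.

**Our Contributions.**

- For a constant idle power, we give an exact algorithm that follows the continued fraction of $L/c$ (Theorem 4). It allows arbitrary workloads, base loads and startup costs, and assumes $c\le L$ and integer unit prices. Beyond the input length, its running time depends polynomially on the price range $B$ and on the largest partial quotient $A$ of the fractional part of $L/c$. The denominator of $L/c$ may be exponentially large.
- We show that two idle powers make DCM weakly NP-hard (Theorem 2). The instances use the standard linear server model, a flat price and a periodic day/night pattern. If either idle power were used in all slots, they would be solvable in polynomial time.
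- For every nondecreasing consumption model, we reduce DCM to a minimum cut whose size is linear in $M+N$ (Theorem 1).

| Power consumption | Result for DCM |
|---|---|
| Linear, one idle power $c\le L$, integer prices at most $B$ | Time polynomial in $A$, $B$ and the input length |
| Linear, two idle powers, flat price | Weakly NP-hard |
| Any nondecreasing function | One minimum cut with $O(T(M+N))$ arcs |

*Table 1: Overview of the results.*

## 2. The Joint Provisioning Problem

We use the model of [1]. All data are nonnegative rationals written in binary, and $[z]^+=\max(z,0)$.

### 2.1 Model Assumptions

**Workload and server model.** Slot $t\in\{1,\dots,T\}$ has workload $a(t)$ and needs an integer number $x(t)\ge a(t)$ of active servers. Starting a server costs $\beta_s>0$. We write $M=\max_t\lceil a(t)\rceil$.

**Power consumption model.** The total demand of servers, power conditioning and cooling is a nondecreasing function $d_t(x)$. We call the model *linear* if
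$$d_t(x)=c_tx+e_t,$$
and call $c_t$ the *idle power*. The standard server model consumes $c_{idle}x+(c_{peak}-c_{idle})a(t)$. It gives a linear model whenever the overhead is an affine function of this quantity.

**Generator and grid model.** There are $N$ generators of capacity $L$. A generator costs $\beta_g>0$ to start, $c_m$ per active slot, and $c_o$ per unit of output. Grid energy has unit price $p(t)$.

### 2.2 Problem Formulation

Let $\mu_t=\min(p(t),c_o)$ and $\pi_t=[p(t)-c_o]^+$. By [1, Proposition 1], the least cost of meeting demand $d$ with $y$ active generators is
$$\psi_t(y,d)=c_my+\mu_td+\pi_t[d-Ly]^+ .$$
With $x(0)=y(0)=0$, the problem is
$$\mathbf{DCM}:\quad\min\sum_{t=1}^T\Big\{\psi_t\big(y(t),d_t(x(t))\big)+\beta_s[x(t)-x(t-1)]^++\beta_g[y(t)-y(t-1)]^+\Big\}$$
over integers $x(t)\ge a(t)$ and $0\le y(t)\le N$. Truncating $x$ at $M$ raises no cost, so we also impose $x(t)\le M$.

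### 2.3 A Pseudo-polynomial Algorithm

The threshold encoding of Hochbaum and Naor [6] and Ishikawa [7] applies to DCM, and the resulting network is sparse.

**Theorem 1.** *For any nondecreasing functions $d_t$, DCM reduces to a minimum cut in a network with $O(T(M+N))$ arcs.*

*Proof.* Let $x_i(t)$ and $y_j(t)$ indicate $x(t)\ge i$ and $y(t)\ge j$, with $x_0(t)=1$ and $y_{N+1}(t)=0$. In slot $t$, put $I_0=[0,d_t(0)]$ and $I_i=[d_t(i-1),d_t(i)]$. Put $J_j=[(j-1)L,jL]$ for $j\le N$, and $J_{N+1}=[NL,\infty)$. Then
$$[d_t(x(t))-Ly(t)]^+=\sum_{i=0}^M\sum_{j=1}^{N+1}|I_i\cap J_j|\,x_i(t)\,(1-y_j(t)).$$
At most $M+N+1$ of the overlaps have positive length.

The server switching cost is $\beta_s\sum_ix_i(t)(1-x_i(t-1))$, and the generator switching cost is analogous. The remaining costs are linear with nonnegative coefficients. Large weights on $x_{i+1}(1-x_i)$, on $y_{j+1}(1-y_j)$, and on $1-x_i(t)$ for $i\le\lceil a(t)\rceil$ enforce the constraints.

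Every term now has the form $w\,z(1-z')$, where $w\ge0$ and $z,z'$ are binary variables or constants. Represent it by an arc $z\to z'$ of capacity $w$, with the constant 1 as source and the constant 0 as sink. ∎

**Remark.** Maximum flow with $E$ arcs and polynomially bounded integer capacities takes randomized time $E^{1+o(1)}$ [8]. For polynomially bounded integer data, this solves DCM in time $(T(M+N))^{1+o(1)}$.

## 3. The Hardness of Joint Optimization

The experiments in [1] use one set of cooling coefficients by day and another by night. Even in a linear model, this kind of variation rules out a polynomial algorithm unless P = NP.

**Theorem 2.** *DCM is NP-hard on instances with $L=c_m=1$, $c_o=0$, $p(t)\equiv2$, $\beta_g=4$ and*
$$d_t(x)=c_t\,(x+Ka(t)),$$
*where $c_t$ alternates between $1/Q$ and $1/(Q+1)$ every six slots. Here $K$ and $Q$ are positive integers given in the input.*

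*Proof.* See Appendix A. ∎

The reduction separates periods of low workload by short peaks. The server count carries a number across each quiet period, and the generator count carries it across the next peak. Since the idle power changes in between, each cycle multiplies the number by $1+1/Q$ and rounds it. We restrict each rounding remainder to two values. The base-$Q$ digits of the initial number are then the finite differences of the remainders, and one of these digits is a subset sum.

The instances have exponentially many machines. By Theorem 1, polynomially many would not suffice unless P = NP.

## 4. An Exact Algorithm for Constant Idle Power

Throughout this section, $d_t(x)=cx+e_t$ with $0<c\le L$, and $c_o$ and all $p(t)$ are integers in $[0,B]$, with $B\ge1$. Write
$$L/c=[q_0;q_1,\dots,q_m],\qquad A=\max(1,q_1,\dots,q_m).$$
The integer part $q_0$ does not enter $A$. We first describe the structure of an optimal schedule, and then use it to design the algorithm.

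### 4.1 Structure of an Optimal Solution

#### 4.1.1 Measure both decisions in units of power

Let $z_t=(X_t,Y_t)=(cx(t),Ly(t))$, a point of the lattice $\Lambda=c\mathbb Z\times L\mathbb Z$. Set $z_0=z_{T+1}=(0,0)$ and $e_0=e_{T+1}=0$. We minimize the following function over $\Lambda^T$:
$$\begin{aligned}\Phi(z)=\sum_{t=1}^T\Big\{&(\mu_t+\varepsilon)X_t+(\tfrac{c_m}{L}+\varepsilon)Y_t+\pi_t[X_t-Y_t+e_t]^+\\&+\tfrac{\beta_s}{c}[X_t-X_{t-1}]^++\tfrac{\beta_g}{L}[Y_t-Y_{t-1}]^+\\&+\Theta\big([c\lceil a(t)\rceil-X_t]^++[X_t-cM]^++[-Y_t]^++[Y_t-LN]^+\big)\Big\}.\end{aligned}\tag{1}$$

Here $\Theta$ exceeds the sum of all the other coefficients. Clipping an out-of-range variable therefore strictly lowers $\Phi$. For $\varepsilon=0$, the minimizers are exactly the optimal schedules of DCM. They are closed under coordinatewise minimum, because $\Phi$ is submodular.

For $\varepsilon=0$, the values of $\Phi$ on $\Lambda^T$ also have a common denominator of polynomial bit length. So we can fix $\varepsilon>0$, of polynomial bit length, for which the least optimal schedule $z^*$ is the **unique** minimizer of $\Phi$.

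A *variable* $v$ is one of the $X_t$ or $Y_t$, and $z_v$ is its value. For a vector $w\in\mathbb R^2$, we write $w[v]$ for its coordinate of the same type as $v$, and $u(w)=w_X-w_Y$. A *hinge* is a term of (1) containing $[\,\cdot\,]^+$. The hinges with weights $\pi_t$ are the *grid hinges*. We write $\Phi_{s,t}$ for the part of (1) belonging to slots $s+1,\dots,t$.

Every signed sum of distinct coefficients of (1) lies in the set
$$\Gamma=\Big\{i_0+i_1\varepsilon+i_2\tfrac{c_m}{L}+i_3\tfrac{\beta_s}{c}+i_4\tfrac{\beta_g}{L}+i_5\Theta\ :\ i_j\in\mathbb Z,\ |i_0|\le BT,\ |i_1|,\dots,|i_5|\le4T\Big\}.$$
This set has $O(BT^6)$ elements.

#### 4.1.2 Decompose the horizon at near matches

Run the Euclidean algorithm, keeping track of lattice vectors:
$$r_{-1}=L,\quad r_0=c,\quad r_{k+1}=r_{k-1}-q_kr_k,$$
$$b_{-1}=(0,L),\quad b_0=(c,0),\quad b_{k+1}=b_{k-1}+q_kb_k.$$
It ends with $r_{m+1}=0$. For $0\le k\le m$, the vectors $b_k,b_{k+1}$ form a basis of $\Lambda$. Induction gives
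$$u(b_k)=(-1)^kr_k,\qquad r_kb_{k+1}+r_{k+1}b_k=(cL,cL).\tag{2}$$

Put $H_k=cL/r_k$ for $0\le k\le m$. For the last level, put $H_{m+1}=H_m$ and $b_{m+2}=b_{m+1}$. For every $0\le k\le m+1$, we then have $r_k\le H_k$ and the following property.

> **(E)** The coordinates of $b_k$ and $b_{k+1}$ lie in $[0,H_k]$, and those of $b_{k+1}$ are positive. One of $u(b_k),u(b_{k+1})$ lies in $[0,r_k]$, and the other lies in $[-r_k,0]$.

The *mismatch* between demand and active generator capacity at time $t$ is
$$\varrho_t=u(z^*_t)+e_t.$$
Call $t$ a *$k$-pin* if $|\varrho_t|<r_k$ or $t\in\{0,T+1\}$. Each level has a subset of the pins of the previous level. At level $m+1$, only $0$ and $T+1$ remain.

A *frame* for times $s<t$ assigns to each variable $v$ at times $s,\dots,t$ an *anchor* $\alpha(v)\in\{0,s,t\}$ and a number $\zeta_v$. The variables at $s$ and $t$ are anchored at their own times, with $\zeta_v=0$. The *true offset* of $v$ is
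$$\omega^*_v=z^*_v-z^*_{\alpha(v)}[v].$$
The frame *fits at level $k$* if
$$|\omega^*_v-\zeta_v|\le R_k:=(2T+2)H_k\qquad\text{for all }v.$$

**Theorem 3.** *For each $s<t$, we can compute a list of $\mathrm{poly}(T,B)$ frames in time polynomial in $B$ and the input length. Whenever $s$ and $t$ are consecutive $k$-pins, some frame in this list fits at level $k$.*

*Proof.* See Appendix B. ∎

Between consecutive pins, the optimum stays close to a fractional optimum. If it strayed far, one of the two vectors in (E) would move it back at no extra cost.

### 4.2 Algorithm CFP

We do not know the pins or the states at those times. Our algorithm, **CFP** (Continued-Fraction Provisioning), instead computes sets of numbers $O_k$ with the following property.

> **(I$_k$)** For all consecutive $k$-pins $s<t$, every variable $v$ at times $s,\dots,t$ satisfies $z^*_v=z^*_\alpha[v]+o$ for some $\alpha\in\{0,s,t\}$ and $o\in O_k$.

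Fix a level and a frame. An offset $\omega_v$ is *admissible* if it is within $R_k$ of $\zeta_v$ and is a multiple of $c$ or $L$, according to the type of $v$. At times $s$ and $t$, only the offset 0 is admissible.

A choice of offsets defines the path $z_v=z_{\alpha(v)}[v]+\omega_v$ as a function of the unknown end states $(z_s,z_t)\in\mathbb R^4$. A *sign rule* decides, from the offsets appearing in a hinge $[\ell]^+$, whether to replace that hinge by $\ell$ or by 0. Under a sign rule, $\Phi_{s,t}$ becomes an affine function
$$\gamma(\omega)\cdot(z_s,z_t)+\delta(\omega),\qquad\gamma(\omega)\in\Gamma^4.\tag{3}$$
Paths with the same gradient $\gamma$ can be compared without knowing the end states.

**Algorithm 1: CFP**

1. Set $O_{-1}=\{0\}\cup\{c\lceil a(t)\rceil:1\le t\le T\}$.
2. For $k=0,\dots,m+1$, start with $O_k=\{0\}$. For each $s<t$ and each frame from Theorem 3:
   - Use $O_{k-1}$ to list a set $\Omega_v$ of admissible offsets for each variable (Lemma 5).
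   - For each sign rule from Lemma 6 and each attainable $\gamma\in\Gamma^4$, find one $\omega\in\prod_v\Omega_v$ that minimizes $\delta(\omega)$ subject to $\gamma(\omega)=\gamma$. Add its entries to $O_k$.
3. Return the lattice schedule of least $\Phi$ whose variables all lie in $O_{m+1}$.

The numbers of frames, rules and gradients do not depend on $O_{k-1}$. The sets therefore stay within one polynomial bound at every level.

**Theorem 4.** *Suppose that $d_t(x)=cx+e_t$ with $0<c\le L$, and that $c_o$ and all $p(t)$ are integers in $[0,B]$. Then CFP finds an optimal solution of DCM in time polynomial in $A$, $B$ and the input length.*

*Proof.* See Appendix C. ∎

If $L/c$ is an integer, then $A=1$. If $c$ and $L$ are consecutive Fibonacci numbers, then $A\le2$, although the denominator is exponentially large.

Small values of $A$ are typical. For an integer $L$, Yao and Knuth [9] showed that the sum of the partial quotients of $L/c$ has mean $O(\log^2L)$ over $c\in\{1,\dots,L\}$. By Markov's inequality, $A\le\log^3L$ for all but an $O(1/\log L)$ fraction of these $c$.

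## 5. Related Work

DCM and its first exact algorithm are due to Tu et al. [1], and the generator side is developed in [5]. Albers and Quedenfeld drew attention to polynomial running time in discrete provisioning and achieved it for one machine type [2]. For several server types, they gave an approximation scheme [3]. Hübotter [4] proved NP-hardness of general integer convex problems with switching costs when the dimension is part of the input. DCM has dimension two.

The closest arithmetic results concern mixing sets, in which one continuous variable is covered by integer multiples of several capacities. Optimization over them is NP-hard with arbitrarily many capacities [11], a result in the line of Lagarias's work on simultaneous approximation [10]. Compact descriptions are known for divisible capacities [12] and for two capacities [13]. Those results concern a single shared variable, whereas DCM links many variables through time.

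Briański et al. [14] proved NP-hardness of general path-like integer programs by passing a number along a chain of multiplications and divisions. Our reduction shares that idea. It has only one multiplier available, and it must enforce the chain through the costs of DCM.

Three ingredients of CFP have well-known precedents. Euclidean reduction solves integer programs in two variables [15]. Proximity between integer and fractional optima underlies scaling algorithms [16]. Small integer slopes limit the number of relevant paths in parametric shortest path problems [17]. CFP combines these ideas for $2T$ integer variables, using pins to obtain proximity at every level of the continued fraction.

## 6. Conclusions

Server provisioning and generator provisioning are each polynomial, but their combination is weakly NP-hard once the idle power takes two values. With one idle power $c\le L$, it is polynomial whenever the prices are polynomially bounded integers and $A$ is polynomially bounded. In particular, for bounded integer prices and integer ratios $L/c_t$, one idle power is easy and two are hard.

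We have not settled whether the dependence on $A$ or $B$ can be removed. The polynomial in Theorem 4 has high degree, so its role is to classify the problem. At present data center sizes, the minimum cut of Theorem 1 is the natural method to implement. Unlike CFP, it also covers the quadratic cooling models used in [1].

## References

[1] J. Tu, L. Lu, M. Chen and R. K. Sitaraman. Dynamic provisioning in next-generation data centers with on-site power production. *ACM e-Energy*, 2013. arXiv:1303.6775.

[2] S. Albers and J. Quedenfeld. Optimal algorithms for right-sizing data centers. *SPAA*, 2018. arXiv:1807.05112.

[3] S. Albers and J. Quedenfeld. Algorithms for right-sizing heterogeneous data centers. *SPAA*, 2021. arXiv:2107.14692.

[4] J. Hübotter. Implementation of algorithms for right-sizing data centers. arXiv:2108.09489, 2021.

[5] L. Lu, J. Tu, C.-K. Chau, M. Chen and X. Lin. Online energy generation scheduling for microgrids with intermittent energy sources and co-generation. *SIGMETRICS*, 2013. arXiv:1211.4473.

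[6] D. S. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM J. Comput.* 23, 1994.

[7] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. PAMI* 25, 2003.

[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[9] A. C. Yao and D. E. Knuth. Analysis of the subtractive algorithm for greatest common divisors. *PNAS* 72, 1975.

[10] J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.* 14, 1985.

[11] F. Eisenbrand and T. Rothvoß. New hardness results for Diophantine approximation. *APPROX*, 2009.

[12] M. Conforti, M. Di Summa and L. A. Wolsey. The mixing set with divisible capacities. *IPCO*, 2008.

[13] A. Agra and M. Constantino. Mixing polyhedra with two non divisible coefficients. *Math. Program.*, 2012. doi:10.1007/s10107-011-0448-0.

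[14] M. Briański, A. Lassota, K. Pekárková, M. Pilipczuk and J. Reuter. On integer programs that look like paths. arXiv:2510.22430, 2025.

[15] D. S. Hirschberg and C. K. Wong. A polynomial-time algorithm for the knapsack problem with two variables. *J. ACM* 23, 1976.

[16] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* 37, 1990.

[17] R. M. Karp and J. B. Orlin. Parametric shortest path algorithms with an application to cyclic staffing. *Discrete Appl. Math.* 3, 1981.

## Appendix A. Proof of Theorem 2

First we express SUBSET SUM as a chain of divisions. Then we build a DCM instance whose cost meets an explicit lower bound exactly when this chain exists.

Let the weights be positive integers $w_0,\dots,w_n$ with $n\ge1$, and let the integer target satisfy $1\le W\le\sum_jw_j$. Define
$$G=n!\sum_jw_j,\qquad W'=n!\,W,\qquad Q=2^{n+6}G,\qquad\gamma_j=(-1)^{n-j}j!\,(n-j)!\,w_j.$$

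**Lemma 1.** *Some subset of the weights sums to $W$ if and only if there are integers $\eta_0,\dots,\eta_{n+1}$ and $s_j\in\{0,\gamma_j\}$ such that*
$$(Q+1)\eta_j=Q\eta_{j+1}+s_j,\qquad|\eta_j-W'Q^n|\le Q^n/4\qquad(0\le j\le n).\tag{4}$$

*Proof.* Let $\Delta$ be the forward difference operator. The equations in (4) say that $\eta_j=s_j+Q\Delta\eta_j$. They are equivalent to
$$\Delta^i\eta_0=\Delta^is_0+Q\Delta^{i+1}\eta_0\qquad(0\le i\le n).\tag{5}$$
Repeated substitution gives
$$\eta_0=\sum_{i<n}Q^i\Delta^is_0+Q^n\big(\Delta^ns_0+Q\Delta^{n+1}\eta_0\big).$$
Since $|\Delta^is_0|\le2^nG=Q/64$, the first sum has absolute value at most $Q^n/32$. Moreover,
$$\Delta^ns_0=\sum_j(-1)^{n-j}\binom njs_j=n!\sum_{j:\,s_j\ne0}w_j\in[0,G].$$

If (4) holds, the bound on $\eta_0$ forces the integer $\Delta^ns_0+Q\Delta^{n+1}\eta_0$ to equal $W'$. As $|\Delta^ns_0-W'|\le G<Q$, we obtain $\Delta^ns_0=W'$. This gives the subset.

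Conversely, choose the $s_j$ according to a subset of sum $W$. Set $\Delta^{n+1}\eta_0=0$ and define the lower differences by (5). They determine an integer sequence with $|\eta_0-W'Q^n|\le Q^n/32$. Whenever $\eta_j$ satisfies the bound in (4),
$$|\Delta\eta_j|=|\eta_j-s_j|/Q\le3GQ^{n-1}.$$
Since $3nGQ^{n-1}\le3Q^n/128$, induction gives the bound for all $j\le n$. ∎

**The instance.** Put
$$M=1+(Q+1)Q^n/2,\quad U=8GQ^n,\quad N=(5n+7)U,\quad K=(Q+1)N,\quad\beta_s=\frac1{Q+1}+\frac7Q.$$
To a server count $x$, associate the integer
$$\xi=x-1+(Q+1)(W'Q^n-Q^n/4).$$
Then $1\le x\le M$ is equivalent to $|\xi/(Q+1)-W'Q^n|\le Q^n/4$. Also $0\le\xi/Q\le U/4$ for $0\le x\le M$.

There are blocks $j=0,\dots,n$ of ten slots each. We place three *peak slots* before the first block, two between consecutive blocks, and three after the last. A peak slot has $a(t)=M$, so its demand is at least $N$. Block $j$ has the following slots, in order. The last column is used in the analysis.

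| Slots | Demand $d_t(x)$ | $f_t$ |
|---|---|---|
| Four entry slots | $(5j+1)U+\xi/(Q+1)$ | $-3/4$ |
| Test 1 | $(5j+2)U+\xi/Q$ | $0$ |
| Test 2 | $(5j+3)U+(\xi-\gamma_j)/Q$ | $0$ |
| Test 3 | $(5j+4)U+(\xi-\gamma_j/2)/Q+1/2$ | $0$ |
| Test 4 | $(5j+5)U+\xi/Q+3/4$ | $0$ |
| Two exit slots | $(5j+6)U+\xi/Q+1/4$ | $1/2$ |

Each demand has the form $c_tx+e_t$ with $0<e_t<N$. We realize it by the workload $a(t)=e_t/(c_tK)\in(0,1]$. Give the very first slot idle power $1/Q$, and all other peak slots idle power $1/(Q+1)$. The two idle powers then alternate every six slots. All numbers have polynomial bit length.

**A lower bound on the cost.** Replacing $x$ within a block by its minimum over that block raises no cost. We may therefore assume that $x(t)=x_j\in[1,M]$ throughout block $j$. Write $\xi_j$ for the associated integer. The server switching cost is
$$\beta_sM+\beta_s\sum_j(M-x_j).\tag{6}$$

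Set $f_t=1$ in peak slots. Define $\lambda_1=2$ and $\lambda_{t+1}=\lambda_t-f_t$. After the successive slots, $\lambda$ takes these values:

- $1,0,-1$ after the initial peaks;
- $-\frac14,\frac12,\frac54,2$ after the entries, and $2$ after each test;
- $\frac32,1$ after the exits;
- $0,-1$ after two intermediate peaks, or $0,-1,-2$ after the final peaks.

Thus $|\lambda_t|\le2$. With $y(T+1)=0$, the generator switching cost is
$$2\sum_{t=1}^{T+1}|y(t)-y(t-1)|\ \ge\ \sum_{t=1}^{T+1}\lambda_t\big(y(t)-y(t-1)\big)=\sum_{t=1}^Tf_t\,y(t).\tag{7}$$
Equality holds exactly when $y$ is constant on each maximal run of non-test slots and nondecreasing within each block.

The energy cost of a slot is $y+2[d-y]^+=d+|y-d|$. After adding $f_ty$, it becomes
$$(1+f_t)d+E_t,\qquad E_t=|y-d|+f_t(y-d).$$
Within a block, $\sum_t(1+f_t)c_t=\beta_s$. Hence (6) plus $\sum_t(1+f_t)d_t(x(t))$ is a computable constant $C_0$, independent of the $x_j$. The total cost is at least $C_0+\sum_tE_t$.

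In a peak slot, $y\le N\le d$, so $E_t=0$. In any other slot, if $d$ has fractional part $\phi$, the minimum of $E_t$ over integers $y$ is
$$\min\{(1-f_t)\phi,\ (1+f_t)(1-\phi)\}.$$
Fix a block. Put $\nu=\xi_j/Q$ and $g=\gamma_j/Q$, so that $0<|g|\le1/128$. Let $\|\cdot\|$ denote the distance to the nearest integer.

*Entries.* These contribute at least 0. Equality holds exactly when $\eta_j=\xi_j/(Q+1)$ is an integer and $y=(5j+1)U+\eta_j$ in all four slots.

*Tests 1–3.* Their least total contribution is
$$\|\nu\|+\|\nu-g\|+\tfrac12-\|\nu-g/2\|.$$
If $\|\nu\|>|g|$, the triangle inequality shows that this exceeds $(1+|g|)/2$. Otherwise, reduce $\nu$ modulo 1 to $[-|g|,|g|]$. The expression then equals
$$(1+|g|)/2+\min(|\nu|,|\nu-g|).$$
Its minimum is therefore $(1+|g|)/2$, attained exactly when $\xi_j\equiv s_j\pmod Q$ for some $s_j\in\{0,\gamma_j\}$.

*Test 4 and the exits.* Let $\phi$ be the fractional part of $\nu+1/4$. Their least total contribution is
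$$|\phi-\tfrac12|+\min\{\phi,3(1-\phi)\}\ \ge\ \tfrac12,$$
with equality for $\phi\le1/2$. If $\xi_j\equiv s_j\pmod Q$, then $\phi=1/4+s_j/Q\in(0,1/2)$. Equality is then attainable, and it requires
$$y=(5j+6)U+(\xi_j-s_j)/Q$$
in both exit slots.

Every schedule therefore costs at least
$$C^*=C_0+\sum_{j=0}^n\Big(1+\frac{|\gamma_j|}{2Q}\Big).$$

**The case of equality.** Suppose that the cost is $C^*$. Equality in (7) makes the exit value of $y$ in block $j$ equal to the entry value in block $j+1$. This says that $(Q+1)\eta_j=Q\eta_{j+1}+s_j$. For $j=n$, use this equation to define the integer $\eta_{n+1}$. The ranges of the $x_j$ give the bounds in (4).

Conversely, given (4), take $\xi_j=(Q+1)\eta_j$. Choose $y$ to minimize $E_t$ in every block slot, and extend it constantly over the adjacent peaks. The equations in (4) make these extensions consistent. The values lie in $[0,N]$, and they are nondecreasing within blocks because of the multiples of $U$. Every inequality above is then tight.

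By Lemma 1, the optimum equals $C^*$ exactly when the SUBSET SUM instance is solvable. ∎

## Appendix B. Proof of Theorem 3

First we describe fractional optima for all balanced end states. Then we show that $z^*$ is close to one of them.

Fix $s<t$. Call the variables at times strictly between $s$ and $t$ *interior*. For real $h,h'$, let $\mathrm{LP}(h,h')$ minimize $\Phi_{s,t}$ over real interior variables, with
$$z_s=(h,h+e_s),\qquad z_t=(h',h'+e_t).$$
By the choice of $\Theta$, its optimal set is a nonempty polytope. Its value $V(h,h')$ is convex and piecewise linear. Each hinge argument is a rational constant plus a difference of two *nodes*, where a node is an interior variable, $h$, $h'$, or the constant 0.

**Lemma 2.** *In time polynomial in $B$ and the input length, we can list $O(T^2|\Gamma|^2)$ maps $(h,h')\mapsto Z$. In each map, every coordinate is a constant, $h$ plus a constant, or $h'$ plus a constant. For every $(h,h')$, one of these maps gives an optimum of $\mathrm{LP}(h,h')$.*

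*Proof.* We claim that every two-dimensional linear piece of $V$ has its gradient in $\Gamma^2$. Choose a point in the interior of the piece with $1,h,h'$ linearly independent over $\mathbb Q$. Let $Z$ be a vertex of the optimal polytope. Join two nodes when a hinge between them has argument 0 at $Z$.

Every component contains one of $0,h,h'$. Otherwise it could be shifted slightly in both directions with a linear change in cost. That change would have to be zero, and $Z$ would not be a vertex. By rational independence, no component contains two of $0,h,h'$.

Now move the components of $h$ and $h'$ along with these parameters. Locally, the cost is an affine function with gradient in $\Gamma^2$. It bounds $V$ from above and equals $V$ at the chosen point, so the gradients agree. This proves the claim.

For each $g\in\Gamma^2$, minimize $\Phi_{s,t}-g\cdot(h,h')$ jointly over $h$, $h'$ and the interior variables. Discard $g$ if this program is unbounded. Otherwise, a dual optimum assigns a multiplier $\lambda_j\in[0,w_j]$ to each hinge $w_j[\ell_j]^+$. By complementary slackness, the optimal set is described by
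$$\ell_j\le0\ \text{ if }\lambda_j<w_j,\qquad\ell_j\ge0\ \text{ if }\lambda_j>0.\tag{8}$$
This is a system of difference constraints.

If $(h,h')$ lies in a closed piece of $V$ with gradient $g$, it minimizes $V-g\cdot(h,h')$. The solutions of (8) with this $(h,h')$ are then exactly the optima of $\mathrm{LP}(h,h')$. They form a nonempty bounded set, whose least element is
$$Z_v=\max\{\kappa_v,\ h+\kappa'_v,\ h'+\kappa''_v\}.$$
Here the constants are longest-path lengths in the constraint graph. Some may be $-\infty$, but not all three.

The $O(T)$ lines on which two of these expressions tie divide the plane into $O(T^2)$ regions. Each region gives one map of the required form, valid on its closure. ∎

**Lemma 3.** *Let $s<t$ be consecutive $k$-pins, and let $Z$ be any optimum of $\mathrm{LP}(X^*_s,X^*_t)$. Then $|z^*_v-Z_v|\le(2T+1)H_k$ for every interior variable $v$.*

*Proof.* Write $H=H_k$ and $D_v=z^*_v-Z_v$. At times $s$ and $t$, we have $|D_v|\le r_k\le H$.

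Optimality of $Z$ gives subgradients $\lambda_j$ of the hinges at $Z$ that cancel the linear coefficient of every interior variable. Consequently,
$$\Phi_{s,t}(z)=\sum_jF_j(\ell_j(z))+(\text{a function of the end states}),\qquad F_j(\ell)=w_j[\ell]^+-\lambda_j\ell.$$
Each $F_j$ is convex and is minimized at $\ell_j(Z)$.

Suppose that some $D_v>(2T+1)H$. There are at most $2T$ interior variables, so one of the intervals $(iH,(i+1)H]$ with $1\le i\le2T$ contains no $D_v$. Let $S$ be the nonempty set of variables whose $D_v$ lies above this interval. All of them are interior. For $b\in\{b_k,b_{k+1}\}$, subtract $b[v]$ from $z^*_v$ for each $v\in S$. We consider three kinds of hinges.

*Case 1: exactly one variable is in $S$.* The argument is more than $H$ away from $\ell_j(Z)$. It moves toward $\ell_j(Z)$ by at most $H$, so $F_j$ does not increase.

*Case 2: no variable is in $S$, or two variables of the same type are in $S$.* The argument does not change.

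*Case 3: a grid hinge has both variables in $S$.* Its time is not a $k$-pin, so its argument has absolute value at least $r_k\ge|u(b)|$. Hence $F_j$ changes by $-u(b)$ times a slope that does not depend on $b$.

The total change is thus at most $-\sigma u(b)$, where $\sigma$ is the sum of the slopes in Case 3. At level $m+1$, we have $u(b)=0$ and take $\sigma=0$.

If $\sigma\ne0$, use (E) to choose $b$ with $\sigma u(b)\ge0$. The move is nonzero, because $S$ contains variables of both types. If $\sigma=0$, choose $b_{k+1}$, whose coordinates are both positive. In either case we obtain a different lattice schedule of no greater cost. This contradicts the uniqueness of $z^*$.

The case $D_v<-(2T+1)H$ is symmetric, with $b$ added. ∎

To finish, convert each map of Lemma 2 into a frame. If $Z_v=\kappa$, use anchor 0 and $\zeta_v=\kappa$. If $Z_v=h+\kappa$, use anchor $s$, with $\zeta_v=\kappa$ for an $X$-variable and $\zeta_v=\kappa-e_s$ for a $Y$-variable. Treat $h'$ in the same way, with anchor $t$.

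For consecutive $k$-pins, take a map that is optimal at $(X^*_s,X^*_t)$. Since $|\varrho_s|,|\varrho_t|\le H_k$, Lemma 3 gives $|\omega^*_v-\zeta_v|\le(2T+2)H_k$. This frame fits. ∎

## Appendix C. Proof of Theorem 4

First we count lattice vectors in a thin parallelogram. Then we construct the candidate offsets and the sign rules. Finally we prove (I$_k$) by induction.

**Lemma 4.** *Let $0\le k\le m$ and $\lambda\ge1$. Consider the vectors $w\in\Lambda$ with one specified coordinate in a given interval of length $\lambda H_k$, and with $u(w)$ in a given interval of length $\lambda r_k$. There are at most $(2\lambda+1)^2$ of them. They can be listed in time polynomial in $\lambda$ and the bit length of the data.*

*Proof.* Write $w=ib_k+jb_{k+1}$. Use the specified coordinate and $u$ as coordinates on the plane. By (2), the basis has determinant $\pm cL=\pm H_kr_k$. Cramer's rule and (E) confine each of $i,j$ to a computable interval of length at most
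$$\frac{\lambda H_kr_k+\lambda r_kH_k}{cL}=2\lambda.\qquad∎$$

At level $m+1$, we apply this lemma with $k=m$.

**Lemma 5.** *Fix $k$, times $s<t$ and a frame. We can list sets $\Omega_v$ of admissible offsets in time polynomial in $A$, $|O_{k-1}|$ and the input length, with the following guarantee. If $s,t$ are consecutive $k$-pins, the frame fits, and (I$_{k-1}$) holds when $k\ge1$, then $\omega^*_v\in\Omega_v$ for every $v$.*

*Proof.* At times $s$ and $t$, take $\Omega_v=\{0\}$. Let $v$ be interior.

*Case 1: $k\ge1$.* By (I$_{k-1}$), we have $z^*_v=z^*_\tau[v]+o$ for some $(k-1)$-pin $\tau$ and some $o\in O_{k-1}$. The lattice vector $w=z^*_\tau-z^*_{\alpha(v)}$ satisfies $\omega^*_v=w[v]+o$ and
$$|w[v]+o-\zeta_v|\le R_k,\qquad|u(w)-e_{\alpha(v)}+e_\tau|\le2r_{k-1}.\tag{9}$$
For each time $\tau$ and each $o\in O_{k-1}$, list the lattice vectors satisfying (9). Let $\Omega_v$ consist of the resulting admissible values $w[v]+o$. Since $r_{k-1}\le(A+1)r_k$ for $1\le k\le m$, Lemma 4 applies with $\lambda=O(T+A)$. For $k=m+1$, it applies at level $m$ with $\lambda=O(T)$.

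*Case 2: $k=0$.* Here $H_0=L$, so a $Y$-variable has only $O(T)$ admissible offsets. We list them all.

For an $X$-variable $v$, take the maximal run of times in $[s,t]$, containing the time of $v$, on which $X^*$ equals $z^*_v$. Suppose that this value is none of $X^*_s$, $X^*_t$ and the numbers $c\lceil a(\tau)\rceil$. Then the run is interior, and every hinge affected by shifting it has an argument of absolute value at least $c$. For grid hinges, this holds because the run contains no 0-pin. For the other hinges, the argument is a nonzero multiple of $c$.

The cost is therefore linear in the shift over $[-c,c]$, which contradicts uniqueness. Hence $z^*_v=z^*_\tau[v]+o$ for some $\tau\in\{0,s,t\}$ and $o\in O_{-1}$. Proceed as in Case 1, with $r_0$ in place of $r_{k-1}$. ∎

Call a sign rule *correct* if, at the actual end states $z^*_s,z^*_t$, it preserves the value of every hinge for all admissible offsets.

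**Lemma 6.** *Fix $k$, times $s<t$ and a frame. In polynomial time, we can list $\mathrm{poly}(T)$ sign rules, each evaluable in polynomial time. If $s,t$ are $k$-pins, one of these rules is correct.*

*Proof.* Write a hinge argument as $\ell=z_v-z_{v'}+\kappa$. For a range penalty, the missing variable is a constant zero of the same type, with anchor 0 and offset 0. For a grid hinge, $v$ is the $X$-variable. Put $\alpha=\alpha(v)$, $\alpha'=\alpha(v')$ and $D=z^*_\alpha-z^*_{\alpha'}$. Then
$$\ell=\begin{cases}D[v]+\omega_v-\omega_{v'}+\kappa&\text{if the types agree},\\ D_X+\varrho_{\alpha'}-e_{\alpha'}+\omega_v-\omega_{v'}+\kappa&\text{for a grid hinge}.\end{cases}\tag{10}$$

All anchors are $k$-pins. Thus $|\varrho_{\alpha'}|\le r_k$, and $u(D)=D_X-D_Y$ is within $2r_k$ of $e_{\alpha'}-e_\alpha$. It follows that, for all admissible offsets,
$$|\ell-D_X-\kappa'|\le2R_k+2r_k\le3R_k,$$
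where $\kappa'$ is computable from the hinge and the frame. Call $\{D_X:|D_X+\kappa'|\le3R_k\}$ a *critical interval* for this pair of anchors. Each pair has $O(T)$ critical intervals.

If the anchors coincide, then $D=0$. For each of the three pairs of distinct anchors, we enumerate the following possibilities.

- The number $D_X$ lies in a specified component of the complement of the critical intervals. This fixes the sign of every hinge for that pair.
- The number $D_X$ lies in a critical interval, and $D$ is a specified lattice vector. By Lemma 4, there are $\mathrm{poly}(T)$ choices.

When $D$ is known, (10) determines every argument except those of the grid hinges. These have the form $\ell=\varrho_{\alpha'}+\theta$, where
$$\theta=D_X-e_{\alpha'}+\kappa+u(\omega_v,\omega_{v'})$$
is known from the offsets. If $|\theta|>r_k$, then $\ell$ has the sign of $\theta$.

The admissible vectors $(\omega_v,\omega_{v'})\in\Lambda$ with $|\theta|\le r_k$ fall under Lemma 4. Over all hinges, they give $\mathrm{poly}(T)$ values of $\theta$. Enumerate the positions of $-\varrho_s$ and $-\varrho_t$ among these values. As $\varrho_0=0$, this determines all remaining signs.

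A rule is specified by five choices, each with $\mathrm{poly}(T)$ options. The choices that agree with $z^*$ give a correct rule. ∎

**Correctness.** We prove (I$_k$) by induction on $k\ge0$. Let $s<t$ be consecutive $k$-pins. CFP considers a fitting frame by Theorem 3, and a correct rule by Lemma 6. By Lemma 5, the true offsets $\omega^*$ are among its candidates.

For $\gamma=\gamma(\omega^*)$, the algorithm chooses some $\omega$ with the same gradient and with $\delta(\omega)\le\delta(\omega^*)$. Evaluate (3) at the actual end states. The lattice path defined by $\omega$ then costs no more than the segment of $z^*$, and it has the same end states. We can substitute it into $z^*$, so uniqueness gives $\omega=\omega^*$. All true offsets therefore enter $O_k$, which proves (I$_k$).

At level $m+1$, every anchor has state $(0,0)$. Thus every variable of $z^*$ lies in $O_{m+1}$, and the last step returns $z^*$.

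**Running time.** The contribution of one slot to $\gamma$ and $\delta$ depends only on its own offsets and those of the preceding slot. The minimization in step 2 is therefore a shortest path computation in a layered graph. A vertex records a time, two candidate offsets and a partial gradient in $\Gamma^4$. Step 3 is the same computation without the gradient.

Each pair of times, frame, rule and gradient adds at most $2T$ nonzero numbers to $O_k$. Hence $|O_k|$ is bounded by one fixed polynomial in $T$ and $B$, independently of $k$ and of $|O_{k-1}|$. Admissible offsets have polynomial bit length.

By Theorem 3 and Lemmas 5 and 6, each level takes time polynomial in $A$, $B$ and the input length. There are $m+2$ levels, and $m$ is at most linear in the bit length of $L/c$. ∎
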